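# Which Value Functions Can a Public State Have? A Characterization for Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-limited solvers for imperfect-information games rely on a value function, which maps the range at a public state to the values of its histories. Kovařík and Lisý proved that this function needs the whole range: for any two histories of a common-knowledge public state, some continuation of the game makes the value of the first sensitive to the probability of the second. We strengthen this to a characterization. A continuous map from fully mixed ranges to history values is a limit of equilibrium values of finite continuations if and only if it satisfies an envelope identity and its range-weighted sum is concave-convex. We also determine the exact bound on the utilities that this requires. It follows that a single continuation makes every value sensitive to every part of the range, with values that identify the range to any prescribed precision. The value of one history can approximate an arbitrary continuous function of the range precisely when that history lies on a cycle of the information graph. Finally, we give an exact description of the public-state value functions of finite games.

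## 1 Introduction

Search in imperfect-information games is usually cut off at a public state, and the rest of the game is replaced by a value function [Burch et al., 2014; Moravčík et al., 2017; Brown et al., 2020]. The input of this function is the *range*, the vector of reach probabilities of the histories in the public state. Ranges can be very large, so it matters which parts of them can be dropped [Zhang and Sandholm, 2021] and what structure a learned value function may assume.

The basic result on this question is Theorem 12 of Kovařík and Lisý [2019], which we call the *whole-range theorem*. Take a thin common-knowledge public state $S$, histories $h_0,g\in S$, and a fully mixed range $r$. The theorem provides a continuation of the game below $S$ and a range $r'$, differing from $r$ only at $g$, under which $h_0$ has a different set of optimal values than under $r$. The journal version likewise shows that public information is necessary and sufficient context for computing values [Kovařík et al., 2023].

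This establishes that a dependence can exist. However, the continuation is tailored to $(h_0,g)$, the range $r'$ is chosen by the proof, and the form of the dependence is left open. Work on games with incomplete information describes the *scalar* value of a game [Ponssard and Sorin, 1980; De Meyer et al., 2010; Gensbittel et al., 2022]. As we will see, games with almost the same scalar values can have entirely different history values.

We make four contributions.

1. We characterize the continuous history-value functions that finite continuations can approximate, with the optimal bound on utilities (Theorem 7). This is the main result.
2. We reverse the quantifiers of the whole-range theorem. One continuation works for all $h_0$, all $g$, and all pairs of ranges at a given resolution, and it separates the sets of optimal values by a gap (Theorem 8).
3. We show that the value of a single history is unrestricted if and only if the history is not a bridge of the information graph (Theorem 10).
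4. We prove a converse to the piecewise bilinearity theorem of Ponssard and Sorin (Theorem 13).

Section 5.4 compares these results with earlier ones. The longer proofs are in the appendix.

## 2 Background

### 2.1 Public states and the information graph

Let $G$ be a finite two-player zero-sum extensive-form game with perfect recall. Utilities are those of player 1, the maximizer. We fix a public state $S$ that is *thin*, meaning that none of its histories is a proper prefix of another. The augmented information sets (infosets) of players 1 and 2 form partitions $\mathcal I$ and $\mathcal J$ of $S$. The infosets containing $h$ are $I(h)$ and $J(h)$.

**Definition 1** (Information graph). The **information graph** $\Gamma$ is the bipartite multigraph with vertices $\mathcal I\sqcup\mathcal J$ in which each $h\in S$ is an edge between $I(h)$ and $J(h)$. A history is a **bridge** if it lies on no cycle of $\Gamma$. Two parallel edges count as a cycle.

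Throughout, $S$ is a **common-knowledge** public state, which means that $\Gamma$ is connected.

Products of vectors in $\mathbb R^S$ are coordinatewise. We identify $p\in\mathbb R^{\mathcal I}$ with the vector $h\mapsto p_{I(h)}$, and $q\in\mathbb R^{\mathcal J}$ with $h\mapsto q_{J(h)}$. The letters $p$ and $q$ always denote vectors of these two kinds. For $X\subseteq S$, we write
$$\langle r,w\rangle_X=\sum_{h\in X}r(h)w(h),\qquad \|r\|_X=\sqrt{\langle r,r\rangle_X},\qquad \langle r,w\rangle=\langle r,w\rangle_S .$$

### 2.2 Ranges and continuations

A **joint range** is a vector $r\in\mathbb R^S_{\ge0}$. It is **fully mixed** if all its entries are positive. Let $c>0$ be the vector of chance's reach probabilities. Strategies generate ranges of the form $pqc$, where $p$ and $q$ are the players' own reach probabilities. We treat two domains in parallel:
$$D_{\rm joint}=\mathbb R^S_{>0},\qquad D_{\rm sep}=\{pqc : p>0,\ q>0\}.$$
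The first is the setting of the whole-range theorem. The second contains every fully mixed range that a solver can encounter. The letter $D$ stands for either one. Both are closed under multiplication by positive $p$ and $q$, and under geometric interpolation $(a,b)\mapsto a^{1-t}b^t$.

**Definition 2** (Continuation). A **continuation** consists of nonempty finite sets $A_I$ for $I\in\mathcal I$ and $B_J$ for $J\in\mathcal J$, together with matrices $M_h\in\mathbb R^{A_{I(h)}\times B_{J(h)}}$ for $h\in S$. It is **$L$-bounded** if all entries have absolute value at most $L\in(0,\infty]$.

Every finite perfect-recall game below $S$ has this form by Kuhn's theorem, with $A_I$ and $B_J$ the pure plans available from $I$ and $J$. Conversely, every continuation comes from a game that differs from $G$ only below $S$. In it, player 1 picks a row and player 2 picks a column, and neither receives new information. The original move at $h$ can be retained as a payoff-irrelevant move seen only by whoever makes it.

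Strategies $x\in\prod_I\Delta(A_I)$ and $y\in\prod_J\Delta(B_J)$ give the history values $v^{x,y}(h)=x_{I(h)}^\top M_h\,y_{J(h)}$. The subgame at range $r$ has payoff $\langle r,v^{x,y}\rangle$. We set
$$U(r)=\max_x\min_y\,\langle r,v^{x,y}\rangle,\qquad {\rm Val}(r)=\{v^{x,y} : (x,y)\text{ is an equilibrium at }r\}.$$
For fully mixed $r$, the elements of ${\rm Val}(r)$ are the optimal history values of Kovařík and Lisý [2019, Lemma 7 and Definition 8]. Note that ${\rm Val}(tr)={\rm Val}(r)$ for $t>0$. We call $\bar r=r/\|r\|_1$ the **normalization** of $r$.

## 3 Revisiting the constraints on values

In this section, we recall the known restrictions on values and give a lemma that converts such restrictions into payoffs.

### 3.1 Properties shared by all continuations

The following facts are standard [Mertens and Zamir, 1971; Wiggers et al., 2016; Brown et al., 2020].

**Lemma 3** (Known properties). *Every $L$-bounded continuation with $L<\infty$ satisfies the following.*

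*(i) $|U(r)-U(r')|\le L\|r-r'\|_1$.*

*(ii) The map $p\mapsto U(pr)$ is concave and the map $q\mapsto U(qr)$ is convex.*

*(iii) If $r$ is fully mixed and $w\in{\rm Val}(r)$, then $U(r)=\langle r,w\rangle$. Moreover, $U(pr)\le\langle pr,w\rangle$ and $U(qr)\ge\langle qr,w\rangle$ for all $p,q\ge0$.*

*Proof.* The bound (i) holds for the payoff of each fixed $(x,y)$, and hence for $U$. For (ii), we write
$$U(pr)=\min_y\sum_Ip_I\max_{x_I}\,\langle r,v^{x,y}\rangle_I,$$
which is a minimum of linear functions of $p$. In an equilibrium $(x,y)$ at a fully mixed range, every $x_I$ attains the inner maximum. Substituting this $y$ gives (iii). The claims about $q$ are symmetric. □

### 3.2 Payoffs that honor two promises

Suppose that player 1 is promised at least $\beta_J$ on each $J$ if the range is $a$. Suppose that player 2 is promised a loss of at most $\alpha_I$ on each $I$ if the range is $b$. A payoff vector $w\in\mathbb R^S$ honors both promises when
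$$\langle a,w\rangle_J\ge\beta_J\quad(J\in\mathcal J),\qquad \langle b,w\rangle_I\le\alpha_I\quad(I\in\mathcal I).\tag{1}$$

**Lemma 4** (Sandwich lemma). *Let $a,b\in\mathbb R^S_{\ge0}$.*

*(i) Let $C\subset\mathbb R^S$ be nonempty, compact and convex. Then (1) has a solution in $C$ if and only if $\beta^\top q-\alpha^\top p\le\max_{w\in C}\langle qa-pb,w\rangle$ for all $p,q>0$.*

*(ii) Suppose that $\beta^\top q\le\alpha^\top p$ for all nonzero $(p,q)\ge0$ with $qa=pb$. Then (1) has a solution. If the assumed inequality is always strict, some solution makes all inequalities in (1) strict.*

*Proof.* By continuity, the condition in (i) extends to $p,q\ge0$. It then says that
$$\min_{(p,q)}\ \max_{w\in C}\ \big[\langle qa-pb,w\rangle-\beta^\top q+\alpha^\top p\big]\ge0,$$
where $(p,q)$ runs over the unit simplex. By the minimax theorem we may exchange the minimum and the maximum, which gives exactly the solvability of (1) in $C$. Part (ii) is Farkas' lemma and Carver's version of it for strict inequalities [Schrijver, 1986, Chapter 7], with multipliers $q$ and $p$. □

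## 4 Motivation: which training data can come from a game?

Value networks are trained on finite tables of ranges and values. Lemma 4 tells us which tables are consistent with some game, and shows that it suffices to check two entries at a time.

**Proposition 5** (Finite tables). *Let $L<\infty$, let $r_1,\dots,r_k$ be fully mixed, and let $w_1,\dots,w_k\in[-L,L]^S$. Some $L$-bounded continuation has $w_i\in{\rm Val}(r_i)$ for all $i$ if and only if*
$$\langle qr_i,w_i\rangle-\langle pr_j,w_j\rangle\le L\|qr_i-pr_j\|_1\qquad\text{for all }i,j\text{ and all }p,q>0 .$$

*Proof.* In such a continuation, Lemma 3 bounds the left side by $U(qr_i)-U(pr_j)$, and hence by the right side.

Conversely, let both players choose from $\{1,\dots,k\}$. Give the pair $(i,i)$ the payoff vector $w_i$. For $i\ne j$, give $(i,j)$ a solution in $[-L,L]^S$ of (1) with
$$a=r_i,\qquad b=r_j,\qquad \beta_J=\langle r_i,w_i\rangle_J,\qquad \alpha_I=\langle r_j,w_j\rangle_I .$$
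It exists by Lemma 4(i). If the range is $r_i$ and both players choose $i$ everywhere, (1) says that no infoset has a profitable deviation. □

This construction controls only one equilibrium at each $r_i$. It also gives no guarantee for history values between the sample points. The next section removes both limitations.

## 5 The value functions of a public state

### 5.1 The definition and characterization of attainable values

**Definition 6** (Attainable value map). A **value map** is a continuous $v:D\to\mathbb R^S$ with $v(tr)=v(r)$ for all $t>0$. It is **$L$-attainable** if, for every compact $K\subset D$ and every $\varepsilon>0$, some $L$-bounded continuation satisfies
$$\|w-v(r)\|_\infty\le\varepsilon\qquad\text{for all }r\in K\text{ and all }w\in{\rm Val}(r).$$

The requirement covers all equilibria, so it does not depend on how a solver breaks ties.

**Theorem 7** (Characterization of value functions). *Let $S$ be a thin common-knowledge public state, let $D$ be $D_{\rm joint}$ or $D_{\rm sep}$, and let $L\in(0,\infty]$. Let $v$ be a value map and put $F(r)=\langle r,v(r)\rangle$. Then $v$ is $L$-attainable if and only if the following conditions hold.*

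- **(E)** *Every $C^1$ curve $\rho$ in $D$ satisfies $\frac{d}{dt}F(\rho(t))=\langle\rho'(t),v(\rho(t))\rangle$.*
- **(C)** *For each $r\in D$, the map $p\mapsto F(pr)$ is concave on $p>0$, and the map $q\mapsto F(qr)$ is convex on $q>0$.*
- **(B)** *If $L<\infty$, then $\|v(r)\|_\infty\le L$ and $|F(r)-F(r')|\le L\|r-r'\|_1$ for all $r,r'\in D$.*

On $D_{\rm joint}$, the $L$-attainable maps are therefore exactly the gradients, bounded by $L$, of positively homogeneous $C^1$ functions satisfying (C). On $D_{\rm sep}$, condition (E) involves only the sums $\langle r,v(r)\rangle_I$ and $\langle r,v(r)\rangle_J$. This leaves additional freedom along the cycles of $\Gamma$.

The proof constructs a game in which each player announces a range. The payoffs are continuous in the two announcements, and the only equilibrium is for both players to announce the true normalized range at every infoset. Connectedness of $\Gamma$ is what allows us to punish an error about an arbitrarily distant history. We then restrict the announcements to a finite set.

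### 5.2 Properties of attainable values

Our first consequence is a uniform version of the whole-range theorem.

**Theorem 8** (One continuation for all histories and ranges). *Let $|S|\ge2$ and $\delta\in(0,1)$. There are a $1$-bounded continuation and a gap $\gamma>0$ such that the following hold for all $r,r'\in[\delta,1]^S$, all $w\in{\rm Val}(r)$ and all $w'\in{\rm Val}(r')$.*

*(i) Suppose that $r'$ is obtained by multiplying $r$ by some $t\ge1+\delta$ on a set $X$ with $\emptyset\ne X\ne S$. Then $|w(h)-w'(h)|\ge\gamma$ for every $h\in S$.*

*(ii) If $\|\bar r-\bar r'\|_1\ge\delta$, then $\|w-w'\|_\infty\ge\gamma$.*

To recover the whole-range theorem, take $X=\{g\}$ and $\delta=\frac12\min_hr(h)$, and compare $r$ with the range in which $r(g)$ is halved. (When $|S|=1$, all fully mixed ranges define the same subgame.)

If $g$ lies on a cycle, two fully mixed ranges that differ only at $g$ cannot both come from strategies. Part (i) also allows $X$ to be an infoset, so it covers changes that a player can actually make. Part (ii) rules out every form of compression, of which dropping a coordinate is just one. In this continuation, any statistic of $r\in[\delta,1]^S$ that yields optimal values with error below $\gamma/2$ determines $\bar r$ up to $\delta$.

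Kovařík and Lisý remark that their theorem should extend to nearly arbitrary pairs of ranges. For fully mixed ranges, the only exception is the obvious one.

**Corollary 9** (Any two ranges). *Let $r,r'$ be fully mixed and not proportional, and let $h_0\in S$. In some continuation, the sets of optimal values of $h_0$ at $r$ and at $r'$ are disjoint.*

Next, we ask what the value of a single history can look like. Let $f:D\to\mathbb R$ be continuous with $f(tr)=f(r)$ for $t>0$. We call $f$ **$L$-attainable at $h_0$** if Definition 6 holds with the requirement $|w(h_0)-f(r)|\le\varepsilon$. Let ${\rm cut}(r)$ be the minimum $r$-weight of an edge cut between $I(h_0)$ and $J(h_0)$ in $\Gamma-h_0$.

**Theorem 10** (Values are arbitrary except at bridges). *Let $|S|\ge2$ and $h_0\in S$.*

*(i) If $h_0$ is not a bridge, then every such $f$, on either domain, is $\infty$-attainable at $h_0$.*

*(ii) If $h_0$ is not a bridge, then every such $f$ on $D_{\rm sep}$ with $|f(r)|\le\min\{1,{\rm cut}(r)/r(h_0)\}$ is $1$-attainable at $h_0$.*

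*(iii) Suppose that $h_0$ is a bridge. Let $S_1$ and $S_2$ be the edge sets of the components of $\Gamma-h_0$ containing $I(h_0)$ and $J(h_0)$, respectively. Obtain $r'$ from a fully mixed $r$ by dividing by $t>1$ on $S_1$ and multiplying by $t$ on $S_2$. Then, in every continuation,*
$$w(h_0)\le w'(h_0)\qquad\text{for all }w\in{\rm Val}(r),\ w'\in{\rm Val}(r').$$
*In particular, on either domain, some $f$ is not $\infty$-attainable at $h_0$.*

As an illustration of (ii), give each player $n\ge3$ possible private hands, with all pairs of hands possible. There are $n-1$ edge-disjoint paths from $I(h_0)$ to $J(h_0)$ in $\Gamma-h_0$. On ranges whose entries differ by a factor of at most $n-1$, the condition in (ii) is therefore just $|f|\le1$. With utilities in $[-1,1]$, an arbitrarily small change in a player's reach probabilities can thus move the value of $h_0$ from nearly $-1$ to nearly $1$.

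Solvers often store counterfactual values of infosets. At $r=pqc$, these are $\langle r,w\rangle_I/p_I$ for player 1 and $-\langle r,w\rangle_J/q_J$ for player 2. The next result holds for every connected $\Gamma$. So when utilities are unrestricted, a sparse information graph imposes no extra structure on these values.

**Corollary 11** (Counterfactual values). *Let $\Phi(p,q)$ be a $C^1$ function of $p,q>0$ that is concave in $p$, convex in $q$, and positively homogeneous in each. Fix a compact set of pairs $(p,q)$ and $\varepsilon>0$. In some continuation, all equilibrium counterfactual values on this set are within $\varepsilon$ of $\partial\Phi/\partial p_I$ for player 1 and of $-\partial\Phi/\partial q_J$ for player 2.*

### 5.3 The rationale behind the approximation

Theorem 8 involves a resolution $\delta$, and Definition 6 involves an error $\varepsilon$. Finite games make both unavoidable.

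**Example 12** (Finite games have finite resolution). Let $S=\{h_0,g\}$, where only player 1 can tell the two histories apart. In any continuation, $t\mapsto U(t,1)$ is the value of a linear program whose objective is affine in $t$. It therefore has finitely many linear pieces. By Lemma 3(iii), each $w\in{\rm Val}(t,1)$ consists of the slope and intercept of a supporting line. Hence ${\rm Val}$ is constant inside each piece.

It follows that non-constant value maps can only be approximated, and that Theorem 8 needs a separation between $r$ and $r'$. It also needs the lower bound on the entries, since $(1,s)$ and $(1,2s)$ belong to the same unbounded piece for all small $s$.

For the value of the public state as a whole, we can describe the effect of finiteness exactly, including at ranges that are not fully mixed. Call a function on $\mathbb R^{\mathcal I}_{\ge0}\times\mathbb R^{\mathcal J}_{\ge0}$ **piecewise bilinear** if its domain is a finite union of products $P\times Q$ of polyhedral cones, on each of which it equals a bilinear form.

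**Theorem 13** (Exact public-state values). *Let $L<\infty$. A function $\Phi$ satisfies $\Phi(p,q)=U(pqc)$ for all $p,q\ge0$ in some $L$-bounded continuation if and only if it is piecewise bilinear, concave in $p$, convex in $q$, and*
$$|\Phi(p,q)-\Phi(p',q')|\le L\|pqc-p'q'c\|_1\qquad\text{for all }p,q,p',q'\ge0.$$

### 5.4 Related characterizations

The necessary conditions above are essentially classical. Concavity and convexity with correlated information go back to Mertens and Zamir [1971], and Wiggers et al. [2016] established them for partially observable stochastic games. Condition (E) is a form of the marginal value theorem of Mills [1956]. Brown et al. [2020] identify infoset values with supergradients. Piecewise bilinearity is due to Ponssard and Sorin [1980]. Our contribution is the sufficiency of these conditions.

The closest converse that we know is by De Meyer et al. [2010]. They characterize the scalar value as a function of the information structure, through Blackwell monotonicity and a concavity property. In their model, the players learn about independent components of the state. We fix the infosets, allow correlated ranges, use finite games with a sharp utility bound, and control every history value in every equilibrium. This last property does not follow from a statement about scalar values: in our proof of Theorem 10(ii), $F$ is identically zero whatever $f$ is.

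Two of our tools are adapted from earlier work. Lemma 4(i), together with the idea of using announcements as actions, is a variant of the minimax argument behind Theorem 1 of Gensbittel et al. [2022]. Eliciting a distribution through the gradient of a homogeneous convex function is due to McCarthy [1956], and the particular map that we use is the spherical scoring rule [Gneiting and Raftery, 2007]. A scoring rule makes a player report their own belief. Our game makes each infoset report the entire range, through payoffs that remain continuous where the two reports agree.

## 6 Conclusion

We showed that an envelope identity, concavity-convexity, and the bounds imposed by the utilities are the only restrictions on continuous limits of value functions at a common-knowledge public state. Any further assumption built into a value network must therefore come from the specific domain. In particular, one finite continuation makes all values depend on all parts of the range, and the value of a history on a cycle can follow any continuous function.

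We do not bound the size of the approximating continuations, and the gap in Theorem 8 depends on $S$ and $\delta$. Our results therefore do not exclude compressing ranges when a fixed error is acceptable.

## References

Noam Brown, Anton Bakhtin, Adam Lerer, and Qucheng Gong. Combining deep reinforcement learning and search for imperfect-information games. In *NeurIPS*, 2020.

Neil Burch, Michael Johanson, and Michael Bowling. Solving imperfect information games using decomposition. In *AAAI*, pages 602–608, 2014.

Bernard De Meyer, Ehud Lehrer, and Dinah Rosenberg. Evaluating information in zero-sum games with incomplete information on both sides. *Mathematics of Operations Research*, 35(4):851–863, 2010.

Fabien Gensbittel, Marcin Pęski, and Jérôme Renault. Value-based distance between information structures. *Theoretical Economics*, 17(3):1225–1267, 2022.

Tilmann Gneiting and Adrian E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

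Vojtěch Kovařík and Viliam Lisý. Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412 (two-author version), 2019.

Vojtěch Kovařík, Dominik Seitz, Viliam Lisý, Jan Rudolf, Shuo Sun, and Karel Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. *Artificial Intelligence*, 314:103805, 2023.

John McCarthy. Measures of the value of information. *Proceedings of the National Academy of Sciences*, 42(9):654–655, 1956.

Jean-François Mertens and Shmuel Zamir. The value of two-person zero-sum repeated games with lack of information on both sides. *International Journal of Game Theory*, 1:39–64, 1971.

Harlan D. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, pages 183–193. Princeton University Press, 1956.

Matej Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 356(6337):508–513, 2017.

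Jean-Pierre Ponssard and Sylvain Sorin. The LP formulation of finite zero-sum games with incomplete information. *International Journal of Game Theory*, 9:99–105, 1980.

Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

Auke J. Wiggers, Frans A. Oliehoek, and Diederik M. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. In *ECAI*, pages 1628–1629, 2016.

Brian Hu Zhang and Tuomas Sandholm. Subgame solving without common knowledge. In *NeurIPS*, 2021.

## A Appendix

### A.1 Payoffs for a pair of announcements

For a value map $v$ and $a,b\in D$, let $W_v(a,b)$ be the set of $w\in\mathbb R^S$ satisfying
$$\langle a,w\rangle_J\ge\langle a,v(a)\rangle_J\quad(J\in\mathcal J),\qquad \langle b,w\rangle_I\le\langle b,v(b)\rangle_I\quad(I\in\mathcal I).\tag{2}$$
Let $W^\circ_v(a,b)$ be the subset on which all these inequalities are strict. System (2) is an instance of (1) with $\beta^\top q=\langle qa,v(a)\rangle$ and $\alpha^\top p=\langle pb,v(b)\rangle$.

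Suppose that $v$ satisfies (E) and (C). For $q>0$, the function $t\mapsto F(a+t(qa-a))$ is convex on $[0,1]$. At $t=0$, it has value $\langle a,v(a)\rangle$ and derivative $\langle qa-a,v(a)\rangle$. Together with the symmetric argument for $p$, this gives
$$\langle qa,v(a)\rangle\le F(qa),\qquad \langle pb,v(b)\rangle\ge F(pb)\qquad(p,q>0).\tag{3}$$

For a partition $\mathcal P$ of $S$, let $P(h)$ be the part containing $h$, and define
$$n_{\mathcal P}(r)(h)=r(h)/\|r\|_{P(h)} .$$
This is the gradient of $\sum_{P\in\mathcal P}\|r\|_P$. Its restriction to each part is a unit vector, so
$$\langle a,\,n_{\mathcal P}(a)-n_{\mathcal P}(b)\rangle=\tfrac12\sum_{P\in\mathcal P}\|a\|_P\,\|n_{\mathcal P}(a)-n_{\mathcal P}(b)\|_P^2.\tag{4}$$

Put $v^0=n_{\mathcal I}-n_{\mathcal J}$. This is the gradient of the homogeneous function $\sum_I\|r\|_I-\sum_J\|r\|_J$, so it satisfies (E). Under $r\mapsto pr$, the first sum is linear in $p$ and the second is convex. Under $r\mapsto qr$, the roles are reversed. Hence $v^0$ satisfies (C). Finally, $\|v^0\|_\infty\le1$ on the convex set $D_{\rm joint}$, so (B) holds with $L=1$.

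**Lemma 14** (Existence of payoffs). *Let $v$ satisfy (E) and (C), and let $a,b\in D$.*

*(i) $W_v(a,b)$ is nonempty. If $v$ satisfies (B) with $L<\infty$, then $W_v(a,b)$ meets $[-L,L]^S$.*

*(ii) If $a$ and $b$ are not proportional, then $W^\circ_{v^0}(a,b)$ is nonempty.*

*Proof.* Consider any nonzero $(p,q)\ge0$ with $qa=pb=:s$. For each $h$, we have $p_{I(h)}>0$ if and only if $q_{J(h)}>0$. Since $\Gamma$ is connected, $p$ and $q$ are positive.

(i) By (3), $\langle s,v(a)\rangle\le F(s)\le\langle s,v(b)\rangle$, so Lemma 4(ii) applies. Under (B), all $p,q>0$ satisfy
$$\langle qa,v(a)\rangle-\langle pb,v(b)\rangle\le F(qa)-F(pb)\le L\|qa-pb\|_1 .$$
So Lemma 4(i) applies with $C=[-L,L]^S$.

(ii) We have $n_{\mathcal J}(a)=n_{\mathcal J}(s)$ and $n_{\mathcal I}(b)=n_{\mathcal I}(s)$. Hence
$$\langle s,v^0(b)-v^0(a)\rangle=\langle s,n_{\mathcal I}(s)-n_{\mathcal I}(a)\rangle+\langle s,n_{\mathcal J}(s)-n_{\mathcal J}(b)\rangle .$$
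Both terms are nonnegative by (4). If both vanish, then $n_{\mathcal I}(a)=n_{\mathcal I}(b)$ and $n_{\mathcal J}(a)=n_{\mathcal J}(b)$. The ratio $a/b$ is then constant on every infoset, and so on all of $S$ by connectedness. This case is excluded. The sum is therefore positive, and the strict part of Lemma 4(ii) applies. □

**Lemma 15** (Nearby announcements). *Let $v$ satisfy (E) and (C), and let $r\in D$ and $\eta>0$. For all $a,b\in D$ sufficiently close to $r$, the set $W_v(a,b)$ meets $v(r)+[-\eta,\eta]^S$.*

*Proof.* Suppose that the claim fails along sequences $a_k,b_k\to r$. By Lemma 4(i), there are $p_k,q_k>0$ such that $s_k=q_ka_k$ and $s_k'=p_kb_k$ satisfy
$$\langle s_k,v(a_k)-v(r)\rangle-\langle s'_k,v(b_k)-v(r)\rangle>\eta\|s_k-s'_k\|_1.\tag{5}$$
Scale $(p_k,q_k)$ so that its largest entry is $1$, and pass to a subsequence with limit $(p,q)$. The left side of (5) tends to zero, so $qr=pr$. By connectedness, all entries of $(p,q)$ are equal, and hence equal to $1$. Thus $s_k,s_k'\to r$.

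The curves $\rho_k(t)=(s'_k)^{1-t}s_k^{\,t}$ lie in $D$ and converge uniformly to $r$. Their coordinates are monotone, so $\int_0^1\|\rho_k'\|_1\,dt=\|s_k-s_k'\|_1$. By (3) and (E), the left side of (5) is at most
$$F(s_k)-F(s'_k)-\langle s_k-s'_k,v(r)\rangle=\int_0^1\langle\rho_k',\,v(\rho_k)-v(r)\rangle\,dt\le\|s_k-s'_k\|_1\max_t\|v(\rho_k(t))-v(r)\|_\infty .$$
The maximum tends to zero, which contradicts (5). □

### A.2 Proof of Theorem 7 (Characterization of value functions)

**Necessity.** Let $v$ be $L$-attainable. A continuation as in Definition 6 satisfies $|U(r)-F(r)|\le\varepsilon\|r\|_1$ on $K$. Letting $\varepsilon\to0$ in Lemma 3 gives (C) and the Lipschitz bound. The bound on $v$ holds because ${\rm Val}(r)\subseteq[-L,L]^S$.

For (E), let $K$ be the image of a $C^1$ curve $\rho:[t_0,t_1]\to D$, and take a continuation for $K$ and $\varepsilon$. Let $(x,y)$ and $(x',y')$ be equilibria at $r=\rho(t)$ and $r'=\rho(t')$. Optimality gives
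$$\langle r'-r,v^{x,y'}\rangle\le U(r')-U(r)\le\langle r'-r,v^{x',y}\rangle .$$
As $t'\to t$, all limit points of $x'$ and $y'$ are optimal at $r$. Optimal strategies in zero-sum games are interchangeable, so all limit points of $v^{x,y'}$ and $v^{x',y}$ lie in ${\rm Val}(r)$.

Wherever the Lipschitz function $U\circ\rho$ is differentiable, its derivative is therefore within $\varepsilon\|\rho'\|_1$ of $\langle\rho',v(\rho)\rangle$. Integrating and letting $\varepsilon\to0$, we get
$$F(\rho(t_1))-F(\rho(t_0))=\int_{t_0}^{t_1}\langle\rho',v(\rho)\rangle\,dt .$$
This holds on every subinterval and the integrand is continuous, so (E) follows.

**Sufficiency.** By scaling, we may assume that $L\in\{1,\infty\}$ and that $K$ consists of normalized ranges. Distinct points of $K$ are then not proportional. Let $O=(-L,L)^S$.

*Step 1: strict incentives.* For $\theta\in(0,\frac12)$, put $\tilde v=(1-2\theta)v+\theta v^0$. As $\theta\to0$, this converges to $v$ uniformly on $K$. It thus suffices to approximate $\tilde v$ for a fixed $\theta$.

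The map $\tilde v$ satisfies (E) and (C). When $L=1$, it satisfies (B) with constant $1-\theta$. Write $W=W_{\tilde v}$ and $W^\circ=W^\circ_{\tilde v}$, and let $\Omega=\{(a,b)\in K^2:a\ne b\}$. For $z\in\Omega$, Lemma 14 gives
$$W^\circ(z)\supseteq(1-2\theta)W_v(z)+\theta W^\circ_{v^0}(z)\ne\emptyset .$$
The open segment between a point of $W^\circ(z)$ and a point of $W(z)$ lies in $W^\circ(z)$. Hence $W^\circ(z)$ is dense in $W(z)$. By Lemma 14(i), $W(z)$ meets the open set $O$, so $W^\circ(z)\cap O\ne\emptyset$.

For $z=(a,b)$, let $d(z)$ be the $\ell_\infty$-distance from $\tilde v(a)$ to $W^\circ(z)\cap O$. Choose $w_z\in W^\circ(z)\cap O$ with
$$\|w_z-\tilde v(a)\|_\infty\le d(z)+\|a-b\|_1 .$$
Let $r\in K$. Since $\tilde v(r)\in O$, Lemma 15 and density imply that $d(z)\to0$ as $z\to(r,r)$. Therefore
$$w_z\to\tilde v(r)\qquad\text{as }z\to(r,r).\tag{6}$$

*Step 2: continuous payoffs.* For $z=(a,b)\in\Omega$, let $N_z$ consist of those $z'=(a',b')\in\Omega$ for which
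$$w_z\in W^\circ(z')\qquad\text{and}\qquad\|a-a'\|_1+\|b-b'\|_1<\tfrac12\|a-b\|_1 .$$
This is an open neighborhood of $z$ in the metric space $\Omega$. Take a locally finite partition of unity $(\varphi_z)$ subordinate to the cover $(N_z)$. Define $M:K^2\to\mathbb R^S$ by
$$M(z')=\sum_z\varphi_z(z')\,w_z\quad(z'\in\Omega),\qquad M(r,r)=\tilde v(r).$$
Then $M$ is continuous on $\Omega$, and $M(z')\in W^\circ(z')\cap O$ there by convexity.

If $z'\in N_z$, the triangle inequality gives $\|a-b\|_1\le2\|a'-b'\|_1$, so $z$ is within $\|a'-b'\|_1$ of $z'$. As $z'\to(r,r)$, all $z$ with $\varphi_z(z')>0$ therefore tend to $(r,r)$ uniformly. By (6), $M$ is continuous on all of $K^2$.

Membership in $W^\circ$ means that, for all $r\in K$, all $a,b\in K\setminus\{r\}$, and all $I$ and $J$,
$$\langle r,M(a,r)\rangle_I<\langle r,\tilde v(r)\rangle_I,\qquad\langle r,M(r,b)\rangle_J>\langle r,\tilde v(r)\rangle_J.\tag{7}$$

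*Step 3: finitely many actions.* Let $K_n\subseteq K$ be a finite $1/n$-net. Consider the $L$-bounded continuation with $A_I=B_J=K_n$ and $M_h(a,b)=M(a,b)(h)$. We claim that, for some $n$, it approximates $\tilde v$ within $\varepsilon$ in the sense of Definition 6.

Otherwise, for every $n$ there are $r_n\in K$ and an equilibrium $(x^n,y^n)$ at $r_n$ with
$$\|v^{x^n,y^n}-\tilde v(r_n)\|_\infty>\varepsilon.\tag{8}$$
View $x^n_I$ and $y^n_J$ as probability measures on $K$. Along a subsequence, $r_n\to r$, and $x_I^n\to x_I$ and $y^n_J\to y_J$ weakly for all $I$ and $J$.

Choose $a_n\in K_n$ with $a_n\to r$, and consider the strategy that announces $a_n$ everywhere. The payoff of $x^n$ against this strategy is at least the value at $r_n$. The payoff of this strategy against $y^n$ is at most that value. Since $M$ is uniformly continuous, passing to the limit gives
$$\sum_I\int\langle r,M(a,r)\rangle_I\,x_I(da)\ \ge\ \sum_J\int\langle r,M(r,b)\rangle_J\,y_J(db).$$
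By (7), the left side is at most $\langle r,\tilde v(r)\rangle$, with equality only if every $x_I$ is the point mass at $r$. Likewise, the right side is at least $\langle r,\tilde v(r)\rangle$, with equality only if every $y_J$ is the point mass at $r$. So all these measures are the point mass at $r$. Continuity of $M$ now gives, for every $h$,
$$v^{x^n,y^n}(h)=\iint M(a,b)(h)\,x^n_{I(h)}(da)\,y^n_{J(h)}(db)\ \longrightarrow\ M(r,r)(h)=\tilde v(r)(h).$$
This contradicts (8). □

### A.3 Proofs of the remaining results

The next lemma supplies the attainable maps that we need. Below, "homogeneous" means positively homogeneous of degree one.

**Lemma 16** (Adding curvature). *Let $T\subseteq S$ be the edge set of a connected spanning subgraph of $\Gamma$, and put*
$$R_1(r)=\sum_I\|r\|_{I\cap T},\qquad R_2(r)=\sum_J\|r\|_{J\cap T}.$$
*Let $\Psi$ be smooth and homogeneous on $D_{\rm joint}$, and let $K\subset D_{\rm joint}$ be compact. There is $\Lambda>0$ such that, for all $\lambda_1,\lambda_2\ge\Lambda$, the map $\nabla(\Psi+\lambda_1R_1-\lambda_2R_2)$ agrees on $K$ with an $\infty$-attainable value map.*

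*Proof.* Let $\chi$ be a smooth, compactly supported function on the open simplex that equals $1$ near the normalization of $K$. Put $\Psi_0(r)=\chi(\bar r)\Psi(r)$ and $F=\Psi_0+\lambda_1R_1-\lambda_2R_2$. By Euler's identity, $F(r)=\langle r,\nabla F(r)\rangle$, so the value map $\nabla F$ satisfies (E). By Theorem 7, it remains to verify (C).

For a smooth homogeneous $f$ and $\xi\in\mathbb R^{\mathcal I}$, let $H_f(r,\xi)=(\xi r)^\top\nabla^2f(r)\,(\xi r)$. Concavity in $p$ follows if $H_F\le0$ everywhere. By homogeneity, we may assume that $r$ is normalized. Since $\nabla^2f(r)\,r=0$, adding a constant to $\xi$ does not change $H_f$. We may therefore assume that $\xi$ is a unit vector whose entries sum to zero. (If $|\mathcal I|=1$, there is nothing to check.)

We have $H_{R_1}=0$, because $R_1(pr)$ is linear in $p$. The Hessian of the Euclidean norm is positive semidefinite, and its kernel is the radial direction. Thus $H_{R_2}(r,\xi)\ge0$, with equality only if $\xi_{I(h)}$ is constant over $h\in J\cap T$ for every $J$. As $T$ is connected and spanning, this would force $\xi$ to be constant. So $H_{R_2}>0$ for our $\xi$.

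By compactness, for $r\in{\rm supp}\,\chi$ the quantity $H_{R_2}$ is bounded away from zero and $H_{\Psi_0}$ is bounded. For all other $r$, we have $H_{\Psi_0}=0$. Hence $H_F=H_{\Psi_0}-\lambda_2H_{R_2}\le0$ for all large $\lambda_2$, whatever $\lambda_1$ is. Symmetrically, convexity in $q$ holds for all large $\lambda_1$, whatever $\lambda_2$ is. □

**Proof of Theorem 8** (One continuation for all histories and ranges). Let $K=[\delta,1]^S$, and write $n_S$ for $n_{\{S\}}$. Apply Lemma 16 with $T=S$, $\Psi(r)=\|r\|_S$, $\lambda_1=\eta^{-1}$ and $\lambda_2=\eta^{-2}$, and multiply by $\eta^2$. For all small $\eta>0$, the map
$$v=-n_{\mathcal J}+\eta\,n_{\mathcal I}+\eta^2n_S$$
then agrees on $K$ with an attainable map. We first prove (i) and (ii) for $v$.

(i) Let $r_s$ be $r$ multiplied by $s$ on $X$. For $s\in[1,t]$, it lies in $K$. With $P=P(h)$, we compute
$$s\frac{d}{ds}\,n_{\mathcal P}(r_s)(h)=n_{\mathcal P}(r_s)(h)\left(\mathbf 1_X(h)-\frac{\|r_s\|^2_{P\cap X}}{\|r_s\|^2_P}\right).$$
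If $P\subseteq X$ or $P\cap X=\emptyset$, the right side vanishes identically. Otherwise it vanishes at no fully mixed range, and its absolute value on $K$ lies in $[\kappa,1]$ for some $\kappa>0$. We choose one $\kappa$ for all the finitely many triples $(\mathcal P,X,h)$.

For $\mathcal P=\{S\}$, the second case always applies. If $\eta\le\kappa/4$, the first non-vanishing term among the three terms of $s\frac d{ds}v(r_s)(h)$ dominates the later ones, and
$$\Big|s\frac d{ds}v(r_s)(h)\Big|\ge\tfrac12\eta^2\kappa .$$
The derivative is continuous, so its sign is constant. Integrating gives
$$|v(r')(h)-v(r)(h)|\ge\tfrac12\eta^2\kappa\log(1+\delta).$$

(ii) Suppose that $v(a)=v(b)$ for some $a,b\in K$. Write $\Delta_{\mathcal P}=n_{\mathcal P}(a)-n_{\mathcal P}(b)$, so that $\Delta_{\mathcal J}=\eta\Delta_{\mathcal I}+\eta^2\Delta_S$. Put $E=\eta\|\Delta_{\mathcal I}\|_S^2+\eta^2\|\Delta_S\|_S^2$. Take the inner product with $a$, and use (4) together with $\delta\le\|a\|_P\le\sqrt{|S|}$. This yields
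$$\delta E\le\sqrt{|S|}\,\|\Delta_{\mathcal J}\|_S^2\le\sqrt{|S|}\,\big(2\eta^2\|\Delta_{\mathcal I}\|_S^2+2\eta^4\|\Delta_S\|_S^2\big)\le2\eta\sqrt{|S|}\,E .$$
If $2\eta\sqrt{|S|}<\delta$, then $E=0$. Hence $\Delta_S=0$, and so $\bar a=\bar b$. By compactness, $\|v(r)-v(r')\|_\infty$ is bounded away from zero on the pairs in (ii).

Fix $\eta$ small enough for all of the above, and let $\gamma_0>0$ be a common lower bound for (i) and (ii). A continuation that approximates $v$ on $K$ within $\gamma_0/3$ has both properties with gap $\gamma_0/3$. Rescaling its utilities into $[-1,1]$ completes the proof. □

**Proof of Corollary 9** (Any two ranges). Since $\bar r\ne\bar r'$, there is a smooth homogeneous $\Psi$ with $\Psi(s)=s(h_0)$ near $r$ and $\Psi=0$ near $r'$. Apply Lemma 16 with $K=\{r,r'\}$, $T=S$ and $\lambda_1=\lambda_2=\lambda$. The resulting values of $h_0$ at $r$ and $r'$ differ by
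$$1+\lambda\big(v^0(r)(h_0)-v^0(r')(h_0)\big).$$
This vanishes for at most one $\lambda$. Choose any other $\lambda\ge\Lambda$, and approximate within a third of the absolute difference. □

**Proof of Theorem 10** (Values are arbitrary except at bridges).

(i) Fix a compact $K\subset D$. By the Weierstrass approximation theorem, we may replace $f$ by a polynomial in $\bar r$, which is smooth on all of $D_{\rm joint}$. Let $m(r)=\sum_{h\ne h_0}r(h)$, and let $r[t]$ be $r$ with its $h_0$-entry replaced by $t$. The function
$$\Psi(r)=\int_{m(r)}^{r(h_0)}f(r[t])\,dt$$
is smooth and homogeneous, and $\partial\Psi/\partial r(h_0)=f$. Since $h_0$ is not a bridge, Lemma 16 applies with $T=S\setminus\{h_0\}$. Neither $R_1$ nor $R_2$ depends on $r(h_0)$. The resulting attainable map thus has $h_0$-coordinate $f$ on $K$.

(ii) Let $Z$ be the space of vectors $z\in\mathbb R^S$ that sum to zero over every infoset. These are the circulations of $\Gamma$ when all edges are oriented from $\mathcal I$ to $\mathcal J$.

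Fix $\theta\in(0,1)$ and a normalized $r\in D_{\rm sep}$. By the max-flow min-cut theorem, $\Gamma-h_0$ with undirected capacities $r$ carries a flow of value ${\rm cut}(r)>0$ from $J(h_0)$ to $I(h_0)$. Close this flow through $h_0$ and divide by ${\rm cut}(r)$. By the bound on $f$, the resulting vector $z$ satisfies
$$z\in Z,\qquad z(h_0)=1,\qquad\theta\,|f(r)|\,r(h_0)\,|z(h)|<r(h)\quad(h\in S).$$
These conditions are convex in $z$ and open in $r$. A partition of unity therefore gives a continuous choice $r\mapsto z_r$ on normalized ranges. Define the value map
$$v(r)(h)=\theta f(r)\,r(h_0)\,z_{\bar r}(h)/r(h).$$
Then $\|v\|_\infty\le1$ and $rv(r)\in Z$, so $F\equiv0$. This gives (B) and (C).

A $C^1$ curve in $D_{\rm sep}$ has derivative $\rho'=(\xi+\zeta)\rho$ for some $\xi(t)\in\mathbb R^{\mathcal I}$ and $\zeta(t)\in\mathbb R^{\mathcal J}$. Hence $\langle\rho',v(\rho)\rangle=0$, which is (E). By Theorem 7, $\theta f$ is $1$-attainable at $h_0$. Letting $\theta\to1$ proves the claim.

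(iii) Write $r=(r_1,e,r_2)$ according to the partition $S_1,\{h_0\},S_2$, so that $r'=(r_1/t,e,tr_2)$. Multiplication by some $q$ can rescale $S_1$ alone, and multiplication by some $p$ can rescale $S_2$ alone.

Thus $s=(r_1/t,e,r_2)$ has both forms $qr$ and $pr'$. Likewise, $s'=(r_1,e,tr_2)$ has both forms $pr$ and $qr'$. Lemma 3(iii) gives
$$\langle s,w\rangle\le U(s)\le\langle s,w'\rangle,\qquad\langle s',w'\rangle\le U(s')\le\langle s',w\rangle .$$
Hence $\langle ts-s',w-w'\rangle\le0$. Since $ts-s'=(0,(t-1)e,0)$, we obtain $w(h_0)\le w'(h_0)$.

If $r\in D$, then $r'\in D$, and the two are not proportional because $|S|\ge2$. Some $f$ therefore has $f(r)>f(r')$, and this $f$ is not attainable at $h_0$. □

**Proof of Corollary 11** (Counterfactual values). As $\Gamma$ is connected, $r=pqc$ determines $(p,q)$ up to the change $(tp,q/t)$. It does so smoothly once one entry of $p$ is fixed. The numbers $p_I\,\partial\Phi/\partial p_I$ and $q_J\,\partial\Phi/\partial q_J$ are invariant under this change. By Euler's identity, each of the two families sums to $\Phi$.

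Fix a spanning tree of $\Gamma$. There is a unique $z_r\in\mathbb R^S$, supported on the tree, whose sums over the infosets are these numbers. It is found by removing leaves one at a time, with the equality of the two totals settling the last vertex. In particular, it depends linearly on the numbers.

Then $v(r)=z_r/r$ is a value map on $D_{\rm sep}$ with $F(pqc)=\Phi(p,q)$, so (C) holds. Along a curve with $p'=\xi p$ and $q'=\zeta q$, the chain rule gives
$$\frac d{dt}\Phi=\langle\xi+\zeta,z_r\rangle=\langle\rho',v\rangle,$$
which is (E). The counterfactual values of $v$ are the required partial derivatives, and Theorem 7 finishes the proof. □

**Proof of Theorem 13** (Exact public-state values).

*Necessity.* Lemma 3 gives everything except piecewise bilinearity, for which we follow the linear programming approach of Ponssard and Sorin [1980]. Substituting $z_I=p_Ix_I$, we see that $U(pqc)$ is the maximum of $q^\top\beta$ subject to
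$$z_I\ge0,\qquad\sum_{a\in A_I}z_I(a)=p_I,\qquad\beta_J\le\sum_{h\in J}c(h)\,(z_{I(h)}^\top M_h)_b\quad(J\in\mathcal J,\ b\in B_J).$$
This program is feasible and bounded. The vector $p$ occurs only in its right-hand side, and $q$ only in its objective.

In standard form, each basis is therefore primal feasible on a polyhedral cone $P$ of vectors $p$, and dual feasible on a polyhedral cone $Q$ of vectors $q$. On $P\times Q$, the optimum is bilinear. Every $(p,q)$ admits a basis that is both primal and dual feasible, so these finitely many products cover the domain.

*Sufficiency.* Let $P_0$ be a finite set containing generators of all the cones $P$ in a piecewise bilinear description of $\Phi$. Define $Q_0$ in the same way.

For $\hat p\in P_0$, the epigraph of $\Phi(\hat p,\cdot)$ is convex and is a finite union of polyhedral cones. It is therefore a polyhedral cone. So there is a finite set $\mathcal B(\hat p)$ with
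$$\Phi(\hat p,q)=\max_{\beta\in\mathcal B(\hat p)}\beta^\top q\qquad(q\ge0).$$
Similarly, for $\hat q\in Q_0$, we have $\Phi(p,\hat q)=\min_{\alpha\in\mathcal A(\hat q)}\alpha^\top p$ with $\mathcal A(\hat q)$ finite.

At every infoset, let the actions of player 1 be these pairs $(\hat p,\beta)$, and let those of player 2 be the pairs $(\hat q,\alpha)$. Given two such actions, put $a=\hat pc$ and $b=\hat qc$. For all $p,q>0$,
$$\beta^\top q-\alpha^\top p\le\Phi(\hat p,q)-\Phi(p,\hat q)\le L\|qa-pb\|_1 .$$
By Lemma 4(i), system (1) has a solution in $[-L,L]^S$. We use it as the payoff vector of this pair of actions.

Now let $(p,q)\in P\times Q$, and write $p=\sum_k\mu_kp^k$ with $\mu_k\ge0$ and generators $p^k\in P_0$ of $P$. Choose $\beta^k\in\mathcal B(p^k)$ with $(\beta^k)^\top q=\Phi(p^k,q)$. At each $I$ with $p_I>0$, let player 1 play $(p^k,\beta^k)$ with probability $\mu_kp^k_I/p_I$. If $p_I=0$, then $\mu_kp_I^k=0$ for all $k$, and the choice at $I$ is irrelevant.

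Fix a pure strategy of player 2, and let $w^{k,J}$ be the payoff vector of $(p^k,\beta^k)$ against the action chosen at $J$. By (1), the payoff at the range $pqc$ is
$$\sum_k\mu_k\sum_Jq_J\,\langle p^kc,w^{k,J}\rangle_J\ \ge\ \sum_k\mu_k(\beta^k)^\top q=\sum_k\mu_k\Phi(p^k,q)=\Phi(p,q).$$
The last equality is bilinearity on $P\times Q$. Hence $U(pqc)\ge\Phi(p,q)$. Decomposing $q$ in the same way gives a strategy of player 2 that proves the opposite inequality. □
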